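\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm,right=3cm,bottom=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Optimal $L^1$ deficit estimates]{Optimal $L^1$ deficit estimates for the logarithmic Sobolev inequality under moment bounds}
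\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For centered measures on $\R^n$ with second moment at most $M\ge n$ and deficit at most $t\le n$, we determine the $L^1$, $W^{1,1}$ and $W_1$ moduli of stability of the Gaussian logarithmic Sobolev inequality up to universal factors. We do the same for each prescribed covariance matrix $\Sigma\ge\Id$. We also find the exact asymptotics of the best $L^1$ constant as $M\to\infty$, the sharp small-deficit constant for the $L^1$ norm of the derivative on the line, and the convex moment conditions of polynomial growth under which the rate $\delta^{1/2}$ holds in $L^1$.
\end{abstract}
\maketitle

\section{Introduction}

Let $\gamma$ be the standard Gaussian measure on $\R^n$ and write $\|\cdot\|_p$ for the norm of $L^p(d\gamma)$. By a \emph{density} we mean a function $f\ge0$ with $\int f\,d\gamma=1$ and $\sqrt f\in W^{1,2}(\R^n,d\gamma)$. It is \emph{centered} if $\int xf\,d\gamma=0$. With
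\[
\I(f)=\int\frac{|\nabla f|^2}{f}\,d\gamma,\qquad \Ent(f)=\int f\log f\,d\gamma,
\]
the logarithmic Sobolev inequality (LSI) \cite{Gr} reads
\begin{equation}\label{lsi}
\delta=\delta(f)=\tfrac12\I(f)-\Ent(f)\ge0 .
\end{equation}
Equality holds exactly for $f^*_b(x)=e^{b\cdot x-|b|^2/2}$, $b\in\R^n$ \cite{Ca}.

For $M\ge n$, let $\cP_2^M(\R^n)$ be the set of densities with $\int|x|^2f\,d\gamma\le M$. The main theorem of Indrei and Kim \cite[Theorem 1.1]{IK} is the one-dimensional estimate
\begin{equation}\label{ik}
\|f-1\|_1\le C_M\,\delta(f)^{1/4}\qquad\text{for centered }f\in\cP_2^M(\R).
\end{equation}
On the same class, Indrei \cite{In} later bounded the $W^{1,1}$ norm of $f-1$ by $C_M(\delta^{1/4}+\delta^{3/4})$. The optimality of these exponents is listed as open in \cite[\S3.2.3]{BDS2}. The rate $\delta^{1/2}$ for the gradient is known under stronger hypotheses, such as a Poincar\'e inequality or sub-Gaussian tails \cite{FIL,BDS1}.

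With no moment assumption, Dolbeault, Esteban, Figalli, Frank and Loss \cite[Corollary 1.2]{DEFFL} proved that there is a universal $\beta>0$ such that every density, in every dimension, satisfies
\begin{equation}\label{deffl}
\delta(f)\ge\beta\inf_{a\in\R,\ b\in\R^n}\big\|\sqrt f-ae^{b\cdot x}\big\|_2^2 .
\end{equation}
A routine consequence is that $\|f-1\|_1^2$ and $W_1^2(f\gamma,\gamma)$ are at most $CM\delta$ for centered $f\in\cP_2^M(\R^n)$. So we do not claim the exponent $\frac12$ for these two distances as new. That bound, however, gives no control of $\nabla f$, and its dependence on $n$ and $M$ is not optimal. Our aim is to find the optimal form of \eqref{ik}.

Throughout, $c,C>0$ are universal constants, and $\asymp$ means equality up to universal factors. For $t>0$ and $k\ge1$ put
\[
L_k(t)=t+\log\Big(1+\frac kt\Big),\qquad w_k(t)=\frac{t}{L_k(t)},\qquad w=w_1 .
\]
Thus $w(t)\sim t/\log(1/t)$ as $t\to0$. Since $1$ is the only centered optimizer, we always assume $\delta(f)>0$.

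\begin{theorem}\label{main}
Let $M\ge n\ge1$ and
\[
\Omega(t)=t+w(t)\big(M-n+\sqrt{nt}\,\big).
\]
Every centered $f\in\cP_2^M(\R^n)$ satisfies
\[
\|f-1\|_1^2+\|\nabla f\|_1^2+W_1^2(f\gamma,\gamma)\le C\,\Omega(\delta(f)).
\]
For $0<t\le n$, the suprema over all such $f$ with $\delta(f)\le t$ satisfy
\[
\sup\|f-1\|_1^2\asymp\min\{1,\Omega(t)\},\qquad
\sup\|\nabla f\|_1^2\asymp\sup W_1^2(f\gamma,\gamma)\asymp\Omega(t).
\]
\end{theorem}

As $\Omega(t)\le2Mt$, stability in $W^{1,1}$ holds on this class with the sharp exponent $\frac12$ in every dimension. This settles the $W^{1,1}$ question in \cite{BDS2}.

Next we consider the best constant
\[
K(n,M)=\sup\big\{\|f-1\|_1^2/\delta(f):\ f\in\cP_2^M(\R^n)\text{ centered}\big\}.
\]
Let $\Phi$ be the standard normal distribution function and $T(s)=4\Phi(s/2)-2$, so that $\|f_b^*-1\|_1=T(|b|)$.

\begin{theorem}\label{best}
As $M\to\infty$, uniformly in $1\le n\le M$,
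\[
K(n,M)\sim\sup_{s,y>0}\frac{T(s)^2}{\tau(s,y)},\qquad
\tau(s,y)=\frac{y^2}{4n}+\frac{s^2\log(M-n+n^{1/3})}{M-n+y}.
\]
In particular,
\[
K(n,M)\sim\frac2\pi\,\frac{M}{\log M}\quad(n\text{ fixed},\ M\to\infty),\qquad
K(n,n)\sim\kappa\,\frac{n^{1/3}}{(\log n)^{2/3}}\quad(n\to\infty),
\]
where $\kappa=(16/3)^{1/3}\max_{s>0}T(s)^2s^{-4/3}$.
\end{theorem}

If instead $n$ and $M$ are fixed and $\delta\to0$, the moment bound disappears from the leading term. Let $\cH_n$ be the space of $h\in W^{1,2}(\R^n,d\gamma)$ which are orthogonal in $L^2(d\gamma)$ to the affine functions, and set
\[
Q(h)=\frac12\int(|\nabla h|^2-h^2)\,d\gamma,\quad
A_n=\sup_{0\ne h\in\cH_n}\frac{\|h\|_1^2}{Q(h)},\quad
B_n=\sup_{0\ne h\in\cH_n}\frac{\|\nabla h\|_1^2}{Q(h)}.
\]
Appendix \ref{appB} shows that $\frac8{\pi e}\le A_n\le2$, $\frac8\pi\le B_n\le4$, $B_n\to4$, and $B_1=2+2\log2$. We do not have a closed formula for $A_n$, nor for $B_n$ when $n\ge2$.

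\begin{theorem}\label{small}
Let $f\in\cP_2^M(\R^n)$ be centered $(M\ge n)$, and put
$R=(M-n+2\sqrt{n\delta})/\log(1/\delta)$.
As $\delta=\delta(f)\to0$, uniformly in $f$, $n$ and $M$,
\[
\|f-1\|_1^2\le(1+o(1))\Big(A_n+\frac2\pi R\Big)\delta,\qquad
\|\nabla f\|_1^2\le(1+o(1))\,(B_n+4R)\,\delta .
\]
In no dimension can any of the constants $A_n$, $\frac2\pi$, $B_n$, $4$ be lowered. Moreover, for every $M\ge1$,
\[
\lim_{t\to0}\ \sup\Big\{\frac{\|f'\|_1^2}{\delta(f)}:\ f\in\cP_2^M(\R)\text{ centered},\ \delta(f)\le t\Big\}=2+2\log2 .
\]
\end{theorem}

The second moment is the trace of the covariance matrix. When the whole matrix is prescribed, the $L^1$ modulus depends only on the top eigenvalue, while the other two moduli involve the entire spectrum.

\begin{theorem}\label{cov}
Let $\Sigma$ be a symmetric matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge1$, and put
\[
\Omega^0_\Sigma(t)=t+(\lambda_1-1)w(t),\qquad
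\Omega_\Sigma(t)=t+\sqrt{nt}\,w_n(t)+\sum_{k=1}^n(\lambda_k-1)w_k(t).
\]
Every centered density with $\Cov(f\gamma)\le\Sigma$ satisfies
\[
\|f-1\|_1^2\le C\,\Omega^0_\Sigma(\delta),\qquad
W_1^2(f\gamma,\gamma)\le\|\nabla f\|_1^2\le C\,\Omega_\Sigma(\delta).
\]
For $0<t\le n$, the suprema over centered densities with $\Cov(f\gamma)=\Sigma$ and $\delta(f)\le t$ satisfy
\[
\sup\|f-1\|_1^2\asymp\min\{1,\Omega^0_\Sigma(t)\},\qquad
\sup\|\nabla f\|_1^2\asymp\sup W_1^2(f\gamma,\gamma)\asymp\Omega_\Sigma(t).
\]
\end{theorem}

Eldan, Lehec and Shenfeld \cite[Theorem 4]{ELS} ruled out dimension-free $W_2$--stability for isotropic measures, that is, centered measures with covariance $\Id$. They left open whether $\delta\ge cW_1^2$ holds for such measures. It does not, and the loss is as follows.

\begin{corollary}\label{iso}
The supremum of $W_1^2(f\gamma,\gamma)/\delta(f)$ over isotropic densities on $\R^n$ is $\asymp\sqrt{n/\log(n+1)}$.
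\end{corollary}

Indrei and Kim also raised the problem of finding the largest class on which $L^1$--stability holds. We solve it within a scale of moment conditions. Let $\Psi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing with $\Psi(0)=0$. Let $\cP_\Psi^M(\R^n)$ be the set of densities with $\int\Psi(|\xi\cdot x|)f\,d\gamma\le M$ for all unit vectors $\xi$.

\begin{theorem}\label{spaces}
Every centered $f\in\cP_\Psi^M(\R^n)$ satisfies
\[
\|f-1\|_1\le C\Big(\sqrt\delta+w(\delta)\,\Psi^{-1}\big(M/w(\delta)\big)\Big).
\]
Assume further that $\Psi$ grows at most polynomially and $M>\int\Psi(|x_1|)\,d\gamma$. For small $t$, the supremum of $\|f-1\|_1$ over centered $f\in\cP_\Psi^M(\R^n)$ with $\delta(f)\le t$ is then comparable to $\sqrt t+w(t)\Psi^{-1}(1/w(t))$, with constants and range of $t$ depending only on $\Psi$ and $M$. Consequently, on this class:
\begin{enumerate}
\item[(i)] $\delta(f)\to0$ forces $\|f-1\|_1\to0$ if and only if $\Psi(r)/r\to\infty$;
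\item[(ii)] $\|f-1\|_1/\sqrt{\delta(f)}$ is bounded if and only if $\liminf_{r\to\infty}\Psi(r)\,r^{-2}\log r>0$.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Metric & Centered class & Order of the squared modulus & Reference\\ \hline\hline
$L^1$ & $\cP_2^M$ & $\min\{1,\Omega(t)\}$ & Theorem \ref{main}\\ \hline
$L^1$ & $\Cov=\Sigma\ge\Id$ & $\min\{1,\Omega^0_\Sigma(t)\}$ & Theorem \ref{cov}\\ \hline
$L^1$ & $\cP_\Psi^M$, $\Psi=r^p$, $1<p<2$ & $(t/\log\frac1t)^{2-2/p}$ & Theorem \ref{spaces}\\ \hline
$W^{1,1}$, $W_1$ & $\cP_2^M$ & $\Omega(t)$ & Theorem \ref{main}\\ \hline
$W^{1,1}$, $W_1$ & $\Cov=\Sigma\ge\Id$ & $\Omega_\Sigma(t)$ & Theorem \ref{cov}\\ \hline
\end{tabular}
\medskip
\caption{Optimal moduli, for $t$ and $M$ as in the theorems.}
\end{table}

The proofs rest on two estimates. Proposition \ref{split} shows, with sharp constants and uniformly in $n$, that a small deficit pays separately for a linear perturbation of one Gaussian and for an exceptional mass $\ep$, the latter at the price $\ep\log(1/\delta)$. It uses \eqref{deffl} and a cut in the range of $\sqrt f$, a device taken from \cite[\S2.5]{DEFFL}. Dovetta and Serra \cite[\S3]{DS} carry out a related local analysis for the $L^2$ distance in fixed dimension, in which a logarithmic gain also appears. Lemma \ref{score} limits the number of directions over which $\nabla\log f$ can spread, and it produces the weights $w_k$. The lower bounds use distant Gaussian bumps, an idea from \cite{Kim,ELS}; they are constructed in Appendix \ref{appA}.

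\section{Preliminaries}

\subsection{Notation}
Given a density $f$, let $X$ have law $f\gamma$ and put $V=\nabla\log f(X)$. We also write $\delta(X)$ for $\delta(f)$. The vector $X$ has a finite second moment, and
\[
\E V=\E X,\qquad \E|V|=\|\nabla f\|_1,\qquad \E|V|^2=\I(f).
\]
The letters $G,G'$ denote standard Gaussian vectors independent of everything else. The function $T$ is increasing and concave on $[0,\infty)$, with $T'(0)=\sqrt{2/\pi}$ and $T(s)\asymp\min\{1,s\}$.

The weight $w_k(t)$ increases in $t$ and decreases in $k$. With $\bar t=\min\{t,1\}$, the inequality $t-\log t\ge1$ gives
\begin{equation}\label{L}
L_k\ge\max\{t,\ 1+\log k,\ \log(k/\bar t\,)\},\qquad w_k\le\bar t .
\end{equation}
Also $L_k\le L_j+\log(k/j)$ for $j\le k$. Hence $w_k\le(1+\log(n/k))w_n$ for $k\le n$, and
\begin{equation}\label{w2}
\sum_{k=1}^nw_k^2\le nw_n^2\int_0^1(1-\log x)^2dx=5nw_n^2 .
\end{equation}

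\subsection{Scaling}
Let $\cI=\E[V\otimes V]$ and $\cJ=\E[(V-X)\otimes(V-X)]$. The positive definite matrix $\cJ$ is the Fisher information matrix of $X$ relative to Lebesgue measure. If $\mathsf h$ denotes differential entropy, integration by parts gives
\begin{equation}\label{eucl}
\cI=(\E[X\otimes X]-\Id)+(\cJ-\Id),\qquad
\delta=\tfrac12\tr\cJ+\mathsf h(X)-\tfrac n2\log(2\pi e^2).
\end{equation}
Replacing $X$ by $X-b$ therefore preserves $\delta$, and it replaces $V$ by $V-b$.

Let $\alpha_1\ge\dots\ge\alpha_n$ be the eigenvalues of $\cJ$ and $d_k=\frac12(\alpha_k-1-\log\alpha_k)$. By \eqref{eucl}, $\delta(\cJ^{1/2}X)=\delta-\sum d_k$. Thus
\begin{equation}\label{alpha}
\sum_kd_k\le\delta,\qquad \alpha_k-1\le2\sqrt{d_k}+2d_k .
\end{equation}
The first inequality is Dembo's, see \cite[Theorem 1 and Remark 1]{ELS}. The second follows from $\log(1+z+z^2/2)\le z$ with $z=2\sqrt{d_k}$. Taking the trace in \eqref{eucl}, we get
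\begin{equation}\label{fisher}
\I(f)\le M-n+2\sqrt{n\delta}+2\delta\qquad\text{for }f\in\cP_2^M(\R^n).
\end{equation}

\subsection{Some inequalities}
Let $(P_s)$ be the Ornstein--Uhlenbeck semigroup; see \cite{BGL} for its standard properties. We have $\int\phi\,(f-1)\,d\gamma=\int_0^\infty\!\int\nabla P_s\phi\cdot\nabla f\,d\gamma\,ds$. Moreover $|\nabla P_s\phi|$ is bounded both by $e^{-s}\mathrm{Lip}(\phi)$ and by $(e^{2s}-1)^{-1/2}\|\phi\|_\infty$. By duality,
\begin{equation}\label{poinc}
W_1(f\gamma,\gamma)\le\|\nabla f\|_1,\qquad \|f-1\|_1\le\tfrac\pi2\|\nabla f\|_1 .
\end{equation}
We also use Pinsker's inequality $\|f-1\|_1^2\le2\Ent(f)$.

Finally, let $Y$ be independent of $X$, take finitely many values, and have Shannon entropy $\mathsf S(Y)$. Adding $Y$ does not increase $\tr\cJ$, by convexity, and it increases $\mathsf h$ by at most $\mathsf S(Y)$. So, as in \cite[Proposition 5]{ELS},
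\begin{equation}\label{mix}
\delta(X+Y)\le\delta(X)+\mathsf S(Y).
\end{equation}

\section{Proofs of the main results}

We begin with the two estimates announced in the introduction. In the first one and its consequences, $o(\cdot)$ refers to $\delta\to0$ and is uniform in $f$ and $n$. We write $\ell=\log(1/\delta)$.

\begin{proposition}\label{split}
There is a universal $t_0\in(0,1)$ with the following property. For every density with $0<\delta\le t_0$ there are $b\in\R^n$, $h\in\cH_n$ and an event $E$ of probability $\ep$ such that
\begin{gather}
Q(h)+\ep\ell\le(1+o(1))\,\delta,\label{s1}\\
\|f-f_b^*\|_1\le\|h\|_1+o(\sqrt\delta),\label{s2}\\
\E\big[|V-b|\one_{E^c}\big]\le\|\nabla h\|_1+o(\sqrt\delta),\qquad
\big|\E[(V-b)\one_{E^c}]\big|=o(\sqrt\delta).\label{s3}
\end{gather}
\end{proposition}

\begin{proof}
The positive function $b\mapsto\int\sqrt{ff_b^*}\,d\gamma$ is a convolution of two functions in $L^2(dx)$, so it attains its maximum. Let $b$ be a maximum point. After a translation we may assume $b=0$. Write $\sqrt f=1+r$. The infimum in \eqref{deffl} equals $1-(\int\sqrt f\,d\gamma)^2$. Using also the normalization and the first order condition in $b$, we obtain
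\begin{equation}\label{r}
\|r\|_2^2\le C_0\delta,\qquad \int r\,d\gamma=-\tfrac12\|r\|_2^2,\qquad\int xr\,d\gamma=0,
\end{equation}
with $C_0=2/\beta$.

\emph{Step 1.} For $\theta>0$ put $g=\min\{r,\theta\}$, $q=(r-\theta)_+$ and $m=\|q\|_2^2\le C_0\delta$. We have $\Ent(f)=\int F(r)\,d\gamma$, where
\[
F(r)=(1+r)^2\log\big((1+r)^2\big)-(1+r)^2+1 .
\]
Here $F(0)=F'(0)=0$ and $F''(r)=4+4\log(1+r)$. Thus $F(r)\le2(1+\theta)r^2$ on $[-1,\theta]$, with strict inequality at $r=\theta$. The function $z\mapsto F(\theta+z)-z^2\log z^2-2(1+\theta)\theta^2$ is therefore negative near $z=0$. It is continuous on $[0,\infty)$ and $O(z^2)$ at infinity. Hence, for a constant $C_\theta$ depending only on $\theta$,
\[
F(r)\le2(1+\theta)g^2+q^2\log q^2+C_\theta q^2 .
\]
The LSI for $q$ says that $\int q^2\log q^2\,d\gamma\le2\|\nabla q\|_2^2+m\log m$. Since $\frac12\I(f)=2\|\nabla g\|_2^2+2\|\nabla q\|_2^2$, it follows, after enlarging $C_\theta$, that
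\begin{equation}\label{cut}
2\|\nabla g\|_2^2-2(1+\theta)\|g\|_2^2+(\ell-C_\theta)\,m\le\delta .
\end{equation}

\emph{Step 2.} Fix $\theta\in(0,\frac12)$ and let $\delta$ be small in terms of $\theta$ only. Put $B=\{r>1/\theta\}$ and $E=\{X\in B\}$. Applying \eqref{cut} with $1/\theta$ in place of $\theta$ gives
\begin{equation}\label{gradB}
\int_{B^c}|\nabla r|^2d\gamma=O_\theta(\delta).
\end{equation}
From now on $g,q,m$ refer to the level $\theta$. On $B$ we have $q\ge(1-\theta)(1+r)$, so $m\ge(1-\theta)^2\ep$.

Let $\Pi$ be the orthogonal projection of $L^2(d\gamma)$ onto the affine functions, and put $h=2(g-\Pi g)\in\cH_n$. Every affine $\phi$ satisfies $\|\phi\|_4\le2\|\phi\|_2$ and $|\nabla\phi|\le\|\phi\|_2$. By duality and the inequalities of H\"older and Chebyshev,
\[
\|\Pi q\|_2\le2\|q\|_2\,\gamma(r>\theta)^{1/4}=O_\theta(\delta^{3/4}).
\]
By \eqref{r}, $\|\Pi r\|_2=O(\delta)$. Hence $|\nabla\Pi g|\le\|\Pi g\|_2=O_\theta(\delta^{3/4})$. The Hermite expansion gives $Q(h)=2\|\nabla g\|_2^2-2\|g\|_2^2+2(\int g\,d\gamma)^2$. So \eqref{cut} yields
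\begin{equation}\label{e1}
Q(h)+(1-\theta)^3\ep\ell\le(1+2C_0\theta)\delta+O_\theta(\delta^{3/2}).
\end{equation}

\emph{Step 3.} Almost everywhere,
\begin{align*}
|f-1-2g|&=r^2+2q\le(1+2/\theta)\,r^2,\\
|\one_{B^c}\nabla f-2\nabla g|&=2\,|r+\one_{\{r>\theta\}}|\,|\nabla r|\one_{B^c}\le2(1+1/\theta)\,|r||\nabla r|\one_{B^c}.
\end{align*}
Both right-hand sides have integral $O_\theta(\delta)$, by \eqref{r} and \eqref{gradB}. Therefore
\begin{equation}\label{e2}
\|f-1-h\|_1+\|\one_{B^c}\nabla f-\nabla h\|_1=O_\theta(\delta^{3/4}).
\end{equation}
Note also that $\int\nabla h\,d\gamma=\int xh\,d\gamma=0$. No constant above depends on $f$ or $n$. Letting $\theta\to0$ sufficiently slowly as $\delta\to0$ in \eqref{e1} and \eqref{e2} proves \eqref{s1}--\eqref{s3}.
\end{proof}

Decreasing $t_0$, and recalling that $A_n,B_n\le4$, we may assume that
\begin{equation}\label{crude}
\ep\le2w(\delta)\le\tfrac12,\qquad\|h\|_1+\|\nabla h\|_1\le C\sqrt\delta .
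\end{equation}
Now let $f$ be centered. Then $\E V=0$, and \eqref{s3} gives $(1-\ep)b=-\E[V\one_E]+o(\sqrt\delta)$. By \eqref{s2},
\begin{equation}\label{c1}
\|f-1\|_1\le\|h\|_1+T\Big(\frac{|\E[V\one_E]|}{1-\ep}\Big)+o(\sqrt\delta).
\end{equation}
Let $P$ be any orthogonal projection of $\R^n$. Then
$\E|PV|\le\E[|V-b|\one_{E^c}]+(1-\ep)|Pb|+\E[|PV|\one_E]$, and so
\begin{equation}\label{c2}
\E|PV|\le\|\nabla h\|_1+2\sqrt{\ep\,\E|PV|^2}+o(\sqrt\delta).
\end{equation}
Consequently every centered density satisfies
\begin{equation}\label{c3}
(\E|PV|)^2\le C\big(\delta+w(\delta)\,\E|PV|^2\big).
\end{equation}
For $\delta>t_0$ this is just the Cauchy--Schwarz inequality, since $w(\delta)\ge w(t_0)$.

The second estimate is needed only for Theorem \ref{cov}. It combines the Bakry--\'Emery identities, an average of the LSI over conditional laws (compare \cite[Lemma 13]{ELS}), and a bound on mutual information due to Haussler and Opper \cite{HO}, whose short proof we include.

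\begin{lemma}\label{score}
For any density, the function $\rho(v)=-\log\E\,e^{-|v-V|^2/16}$ satisfies $\E\rho(V)\le13\,\delta$.
\end{lemma}

\begin{proof}
We may assume that $f$ is smooth, positive and constant outside a compact set. Indeed, choose such densities $f_j$ with $\sqrt{f_j}\to\sqrt f$ in $W^{1,2}(d\gamma)$, the functions and their gradients also converging a.e. Then $\limsup\delta(f_j)\le\delta(f)$ by Fatou's lemma, and $V_j\to V$ in law. Hence $0\le\rho_j\to\rho$ locally uniformly, and $\E\rho(V)\le\liminf\E\rho_j(V_j)$.

\emph{Step 1.} Let $(X_s)$ be the Ornstein--Uhlenbeck process started at $X$. Its density is $f_s=P_sf$. Put $\cR(s)=\int\|\nabla^2\log f_s\|_{\mathrm{HS}}^2f_s\,d\gamma$. We use the identities \cite{BGL}
\[
\frac d{ds}\Ent(f_s)=-\I(f_s),\qquad\frac d{ds}\I(f_s)=-2\I(f_s)-2\cR(s).
\]
They give $\delta(f_s)+\int_0^s\cR=\delta$. So we can fix $s\in(0,1)$ with $\cR(s)\le\delta$. Let $\psi=e^s\nabla\log f_s=P_s(\nabla f)/P_sf$ and $U=\psi(X_s)=\E[V|X_s]$. Then
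\begin{equation}\label{UV}
\E|V-U|^2=\I(f)-e^{2s}\I(f_s)=2\int_0^se^{2u}\cR(u)\,du\le2e^2\delta .
\end{equation}

\emph{Step 2.} Write $\MI$ for mutual information. Given $U+G=z$, the vector $X_s$ has a density proportional to $f_s(x)e^{-|z-\psi(x)|^2/2}$. Its logarithmic gradient at $X_s$ is $\nabla\log f_s(X_s)+\nabla\psi(X_s)G$. Hence these conditional densities have average Fisher information $\I(f_s)+e^{2s}\cR(s)$. Their average entropy is $\Ent(f_s)+\MI(X_s;U+G)$. Applying \eqref{lsi} to each of them, we find
\[
\MI(U;U+G)=\MI(X_s;U+G)\le\delta(f_s)+\tfrac12e^{2s}\cR(s)\le(1+e^2/2)\,\delta .
\]
Let $Z=(U+G)+(V-U+G')=V+G+G'$. By data processing and the independence of the two noises,
\[
\MI(V;Z)\le\MI(U;U+G)+\MI(V-U;V-U+G').
\]
The last term is at most $\frac12\E|V-U|^2$, by the Gaussian maximum entropy bound. With \eqref{UV} we get $\MI(V;Z)\le(1+3e^2/2)\delta\le13\delta$.

\emph{Step 3.} Let $p_v$ be the Lebesgue density of $N(v,2\Id)$, and put $p=\E p_V$ and $\pi_0=\E\sqrt{p_V}$. Then $\int\sqrt{p_v}\,\pi_0\,dz=e^{-\rho(v)}$. Two applications of Jensen's inequality, the first conditionally on $V$, give
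\[
\E\rho(V)\le\E\log\frac{\sqrt{p_V(Z)}}{\pi_0(Z)}
\le\MI(V;Z)+\log\E\frac{p(Z)}{\pi_0(Z)\sqrt{p_V(Z)}} .
\]
The last expectation equals $\int p\,dz=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bound follows from \eqref{c3} with $P=\Id$, together with \eqref{fisher} and \eqref{poinc}. Note also that $\|f-1\|_1\le2$.

For the lower bounds on $W_1$ and $\|\nabla f\|_1$, apply Lemma \ref{many} with $v_1=M-n+\frac12\sqrt{nt}$ and $v_k=0$ for $k\ge2$, and use \eqref{poinc}.

For the $L^1$ lower bound it suffices, by monotonicity, to treat $t\le1$. Let $\omega=\sup\|f-1\|_1$. Lemma \ref{two}(i) gives $\omega\ge c\sqrt t$. Apply Lemma \ref{two}(ii) with
\[
y=\tfrac12\sqrt{nt},\qquad\ep=w(t)/20,\qquad s^2=\ep\,(M-n+y).
\]
The resulting density lies in $\cP_2^M(\R^n)$, and its deficit is at most $3t/4$ by Lemma \ref{two}(iii). Hence $T(s)\le\omega+\sqrt t\le C\omega$. It follows that $\omega^2\ge c\,(t+\min\{1,s^2\})\ge c\min\{1,\Omega(t)\}$.
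\end{proof}

\begin{proof}[Proof of Theorem \ref{best}]
Put $D=M-n$, $N=D+n^{1/3}$ and $L=\log N$. Then $N\to\infty$ uniformly as $M\to\infty$, and in this proof $o(1)$ refers to that limit. Let $K_*=\sup T(s)^2/\tau(s,y)$. Take $s=1$, and let $y\to0$ if $D\ge n^{1/3}$ and $y=n^{1/3}$ otherwise. This shows that $K_*\ge cN/L\to\infty$.

\emph{Upper bound.} If $\delta\ge L^2/N$, then $\|f-1\|_1^2/\delta\le4N/L^2=o(K_*)$. So assume $\delta<L^2/N$, whence $\log(1/\delta)\ge(1-o(1))L$. Put
\[
\alpha=\max\{1,\tr\cJ/n\},\qquad y=n(\alpha-1),\qquad d=\tfrac n2(\alpha-1-\log\alpha),
\]
and let $\tilde f$ be the density of $\sqrt\alpha X$. By \eqref{eucl},
\[
\tilde\delta:=\delta(\tilde f)=\delta-d,\qquad\I(\tilde f)\le\alpha M-n\le\alpha(D+y).
\]
In particular $d\le\delta=o(1)$. Hence $\alpha=1+o(1)$ and $d=(1+o(1))\,y^2/(4n)$.

Let $s^2=\tilde\delta(D+y)/L$. Apply \eqref{s1} and \eqref{c1} to $\tilde f$, bounding $|\E[V\one_E]|^2$ by $\ep\,\I(\tilde f)$. Since $T$ is concave, we get
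\[
\|\tilde f-1\|_1\le(1+o(1))\,T(s)+C\sqrt\delta .
\]
This is trivially true if $\tilde\delta=0$. The relative entropy of $\sqrt\alpha G$ is $d$. So Pinsker's inequality and the dilation invariance of total variation give $\|f-1\|_1\le\|\tilde f-1\|_1+\sqrt{2d}$. If $s>0$, then $\delta=d+\tilde\delta=(1+o(1))\tau(s,y)$ and $T(s)^2\le K_*\tau(s,y)$, the latter by continuity if $y=0$. Whether or not $s>0$, we conclude that
\[
\|f-1\|_1\le\big((1+o(1))\sqrt{K_*}+C\big)\sqrt\delta .
\]

\emph{Lower bound.} Choose $(s,y)$ with $T(s)^2/\tau(s,y)=(1-o(1))K_*$. We may assume $s\ge1/L$, because $s^2/\tau(s,y)$ increases with $s$ and $T(s)/s=(1+o(1))\sqrt{2/\pi}$ on $(0,1/L]$. Since $T\le2$, we have $\tau=\tau(s,y)\le CL/N$. Therefore
\begin{equation}\label{ysmall}
y^2\le CnL/N .
\end{equation}
Thus $y/n=o(1)$, and $y\le CN\sqrt L$ because $n\le N^3$. The number $\ep=s^2/(D+y)$ then satisfies $c/(NL^{5/2})\le\ep\le C/N$, so $\log(e/\ep)\sim L$. Lemma \ref{two}(ii) provides a centered $f\in\cP_2^M(\R^n)$ with
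\[
\delta(f)\le(1+o(1))\,\tau,\qquad\|f-1\|_1\ge T(s)-C\sqrt\tau .
\]
Hence $\sqrt{K(n,M)}\ge(1-o(1))\sqrt{K_*}-C$.

\emph{The special cases.} Let $n$ be fixed. Then \eqref{ysmall} gives $y=o(1)$, so $K_*\le(\frac2\pi+o(1))M/\log M$. Letting $y\to0$ and then $s\to0$ gives the reverse inequality. If $M=n$, then $L=\frac13\log n$ and
\[
\min_{y>0}\tau(s,y)=\tfrac32(s^2L)^{2/3}(2n)^{-1/3}=(3/16)^{1/3}s^{4/3}(\log n)^{2/3}n^{-1/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{small}]
By \eqref{fisher}, $\ep\,\I(f)\le R\,\ep\ell+o(\delta)$. So \eqref{c1} and \eqref{c2} give
\begin{align*}
\|f-1\|_1&\le\sqrt{A_nQ(h)}+(1+o(1))\sqrt{\tfrac2\pi R\,\ep\ell}+o(\sqrt\delta),\\
\|\nabla f\|_1&\le\sqrt{B_nQ(h)}+\sqrt{4R\,\ep\ell}+o(\sqrt\delta).
\end{align*}
Both estimates now follow from the Cauchy--Schwarz inequality and \eqref{s1}. The error terms are absorbed because $A_n,B_n\ge c$.

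Fix $n$ and $M\ge n$. Since $\cH_n$ is closed and of finite codimension in $W^{1,2}(d\gamma)$, the set $C_c^\infty\cap\cH_n$ is dense in it. Take $h\ne0$ in this set, with its sign chosen so that $\int|x|^2h\,d\gamma\le0$. For small $s>0$, the density $1+sh$ is centered, lies in $\cP_2^n(\R^n)$, and has deficit $s^2Q(h)+O(s^3)$. As $s\to0$ we have $R\to0$. Hence $A_n$ and $B_n$ are sharp. The limit in the theorem follows from Lemma \ref{const}.

For the other two constants, fix $n$ and use Lemma \ref{two}(ii) with $y=0$, $s=\ep^{1/4}$, $M=n+s^2/\ep$ and $\ep\to0$. Then $\delta\le\ep\log(e/\ep)=o(s^2)$ and $R\delta\le(1+o(1))s^2$. On the other hand, $\|f-1\|_1\ge(\sqrt{2/\pi}-o(1))s$. Let $z=\log(1/\ep)$ and $\phi(x)=|x_1-z|$. By Jensen's inequality,
\[
\E\phi(X)\ge\E|Y-z|\ge z+2(1-\ep)s-2\ep z,\qquad\text{while}\qquad\E\phi(G)\le z+e^{-z^2/2}.
\]
Thus $\|\nabla f\|_1\ge W_1(f\gamma,\gamma)\ge(2-o(1))s$. So $\frac2\pi$ and $4$ are sharp.
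\end{proof}

\begin{proof}[Proof of Theorem \ref{cov}]
Choose coordinates in which $\cI$ is diagonal, with entries $\beta_1\ge\dots\ge\beta_n$. By \eqref{eucl}, $\cI\le(\Sigma-\Id)+(\cJ-\Id)$.

The $L^1$ estimate is trivial if $\delta>t_0$. Otherwise it follows from \eqref{crude} and \eqref{c1}, because $|\E[V\one_E]|^2\le\ep\beta_1$ and $\beta_1\le\lambda_1-1+2\sqrt\delta+2\delta$ by \eqref{alpha}.

For the gradient, write $L_k=L_k(\delta)$, $w_k=w_k(\delta)$ and $\Lambda=\sum_k\beta_kw_k$. The weights decrease in $k$. By Ky Fan's inequality, the weighted sum of the ordered eigenvalues is thus subadditive on symmetric matrices, and it is also monotone. So \eqref{alpha} and \eqref{w2} give
\[
\Lambda\le\sum_k(\lambda_k-1)w_k+2\sqrt{5n\delta}\,w_n+2\delta\le C\,\Omega_\Sigma(\delta).
\]
It remains to prove that
\begin{equation}\label{goal}
(\E|V|)^2\le C(\delta+\Lambda).
\end{equation}

Let $P$ be the projection onto the coordinates with $L_k\le10L_1$. For these $w_1\le10w_k$, so \eqref{c3} gives $(\E|PV|)^2\le C(\delta+\Lambda)$. For the other coordinates we use $k\beta_kw_k\le\Lambda$, $k\ge e^{L_k-L_1}$ and $1/\delta\le e^{L_1}$ to get
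\begin{equation}\label{decay}
\beta_k\le\Lambda L_ke^{2L_1-L_k}\le\Lambda e^{-L_k/2}\qquad(L_k>10L_1\ge10).
\end{equation}

Put $\|z\|_*^2=\sum_kz_k^2/L_k$. We claim that for every $v\in\R^n$, with $z=v-Pv$,
\begin{equation}\label{point}
|z|\le\sqrt{8\Lambda}+C\sqrt{\rho(v)}\,(1+\|z\|_*).
\end{equation}
We may assume $|z|^2>8\Lambda$. Let $\nu=|z|^2/\|z\|_*^2$, so that $\nu\ge10$. Obtain $z'$ from $z$ by setting to zero the coordinates with $L_k<\nu/2$. These contribute at most $\frac\nu2\|z\|_*^2$ to $|z|^2$, so $|z'|^2\ge|z|^2/2$. The unit vector $\xi=z'/|z'|$ satisfies $\xi\cdot v=|z'|$, and $\E(\xi\cdot V)^2\le\Lambda e^{-\nu/4}$ by \eqref{decay}. By Chebyshev's inequality, the event $\{\xi\cdot V\ge|z'|/2\}$ has probability at most $e^{-\nu/4}$. Outside this event, $|v-V|^2\ge|z|^2/8$. Hence
\[
e^{-\rho(v)}\le e^{-\nu/4}+(1-e^{-\nu/4})\,e^{-|z|^2/128}.
\]
Let $u=\min\{\nu/4,|z|^2/128\}$. If $u\ge2$, then $\rho(v)\ge u-\log2\ge u/2$. If $u<2$, then $u=|z|^2/128$ and $\rho(v)\ge1-e^{-\rho(v)}\ge\frac12(1-e^{-u})\ge cu$. In both cases $\min\{\nu,|z|^2\}\le C\rho(v)$. Since $|z|=\sqrt\nu\,\|z\|_*$, this proves \eqref{point}.

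Now $\E\|V\|_*^2=\Lambda/\delta$. So \eqref{point}, Lemma \ref{score} and the Cauchy--Schwarz inequality give
\[
\E|V-PV|\le\sqrt{8\Lambda}+C\sqrt\delta\,\big(1+\sqrt{\Lambda/\delta}\,\big),
\]
and \eqref{goal} follows.

For the lower bounds, take $\Sigma$ diagonal and first allow $\Cov\le\Sigma$. For $W_1$ and $\|\nabla f\|_1$, use Lemma \ref{many} with $v_k=\lambda_k-1+\frac12\sqrt{t/n}$, and note that $\sum_kw_k(t)\ge nw_n(t)$. For $L^1$, repeat the argument of Theorem \ref{main} with $y=0$ and $s^2=\ep(\lambda_1-1)$. All these examples have deficit at most $3t/4$.

To make the covariance equal to $\Sigma$, write $\Sigma-\Cov(X)=\sum_{k=1}^n\xi_k\otimes\xi_k$. Let $Z$ be independent of $X$, equal to each of $\pm\sqrt{n/p}\,\xi_k$ with probability $p/(2n)$, and equal to $0$ otherwise. Then $X+Z$ is centered with covariance $\Sigma$. As $p\to0$, the quantities $\mathsf S(Z)$, $\E|Z|$ and $\mathbb P(Z\ne0)$ tend to $0$. Hence $X+Z\to X$ in $W_1$ and in total variation, and $\delta(X+Z)\le t$ for small $p$ by \eqref{mix}.
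\end{proof}

\begin{proof}[Proof of Corollary \ref{iso}]
We have $\Omega_{\Id}(t)/t=1+\sqrt{nt}/L_n(t)$, and $L_n(t)\ge\sqrt{t(1+\log n)}$ by \eqref{L}. This gives the upper bound. For the lower bound, apply Theorem \ref{cov} with $t=\log(n+1)\le n$, for which $L_n(t)\le Ct$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{spaces}]
For the upper bound we may assume $\delta\le t_0$. By \eqref{alpha} and \eqref{crude}, $|\E[(V-X)\one_E]|\le\sqrt{\ep\alpha_1}\le C\sqrt\delta$. If $\ep>0$ and $|\xi|=1$, Jensen's inequality gives
\[
\E\big[|\xi\cdot X|\one_E\big]\le\ep\,\Psi^{-1}(M/\ep)\le2w(\delta)\,\Psi^{-1}(M/w(\delta)).
\]
Here we used that $\ep\mapsto\ep\Psi^{-1}(M/\ep)$ is nondecreasing, because $\Psi^{-1}$ is concave. Inserting these bounds in \eqref{c1} proves the first assertion. Concavity also gives $\Psi^{-1}(M/w)\le\max\{1,M\}\Psi^{-1}(1/w)$.

Let $\omega$ be the supremum in the theorem. The density of Lemma \ref{two}(i) belongs to the class, so $\omega\ge c\sqrt t$. Next use Lemma \ref{two}(ii) with $y=0$, $\ep=w(t)/20$ and $s=\frac\eta2\ep\Psi^{-1}(1/\ep)$, where $0<\eta<1$. Then $s\le\frac\eta2\Psi^{-1}(1)$ and $|Y|\le s/\ep$. By convexity,
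\[
\E\Psi(|\xi\cdot X|)\le\E\Psi(|G_1|+|Y|)\le\E\Psi(|G_1|+s)+\tfrac\ep2\,\E\Psi(2|G_1|)+\tfrac\eta2 .
\]
This is at most $M$ once $\eta$ and $t$ are small in terms of $\Psi$ and $M$. The deficit is at most $t$. Hence $T(s)\le\omega+2\ep\le C\omega$, which is the required lower bound since $s$ is bounded.

Finally, $w\Psi^{-1}(1/w)\to0$ as $w\to0$ exactly when $\Psi(r)/r\to\infty$. This proves (i). As $t\sim w(t)\log(1/w(t))$, the ratio in (ii) is bounded exactly when $\Psi^{-1}(z)=O(\sqrt{z\log z})$ at infinity. This is equivalent to the stated condition.
\end{proof}

\appendix
\section{Gaussian mixtures}\label{appA}

Let $e_1,\dots,e_n$ be the standard basis. For $0\le y\le n/2$ and $\sigma^2=1-y/n$, direct computation gives
\begin{equation}\label{gauss}
\delta(\sigma G)=\frac n2(\sigma^{-2}-1+\log\sigma^2)\le\frac{y^2}{4n\sigma^4}\le\frac{y^2}n .
\end{equation}
The relative entropy of $\sigma G$ is $\frac n2(\sigma^2-1-\log\sigma^2)\le y^2/(2n)$.

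\begin{lemma}\label{two}
{\rm(i)} For $0<t\le1$, the centered Gaussian with covariance $\Id-\frac{\sqrt t}2e_1\otimes e_1$ has $\delta\le t/4$ and $\|f-1\|_1\ge c\sqrt t$.

{\rm(ii)} Let $y,\sigma$ be as above, $s\ge0$ and $0<\ep<1$. Let $Y$ equal $-s$ with probability $1-\ep$ and $s(1-\ep)/\ep$ with probability $\ep$. Then $X=\sigma G+Ye_1$ is centered, $\Cov(X)\le\sigma^2\Id+(s^2/\ep)\,e_1\otimes e_1$, and
\[
\delta(f)\le\ep\log\frac e\ep+\frac{y^2}{4n\sigma^4},\qquad\|f-1\|_1\ge T(s)-2\ep-\frac y{\sqrt n}.
\]

{\rm(iii)} If $\ep=w(t)/20$, then $\ep\log(e/\ep)\le t/2$.
\end{lemma}

\begin{proof}
For (i), use \eqref{gauss} in dimension one and test against the set $\{|x_1|\le1\}$.

In (ii), the deficit bound follows from \eqref{mix} and \eqref{gauss}. The density of $X$ is within $2\ep$ in $L^1$ of that of $\sigma G-se_1$. By Pinsker's inequality, the latter is within $y/\sqrt n$ of the density of $G-se_1$, which is at distance $T(s)$ from $1$.

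For (iii), $\log(1/w)=\log L_1+\log(1/t)\le2L_1$. Hence $\ep\log(e/\ep)\le(3+\log20)\,t/20$.
\end{proof}

\begin{lemma}\label{many}
Let $0<t\le n$, $\sigma^2=1-\frac12\sqrt{t/n}$ and $v_1,\dots,v_n\ge0$. There is a centered density with covariance at most $\sigma^2\Id+\operatorname{diag}(v_1,\dots,v_n)$, deficit at most $3t/4$, and
\[
W_1^2(f\gamma,\gamma)\ge c\Big(t+\sum_kv_kw_k(t)\Big).
\]
\end{lemma}

\begin{proof}
Let $\Lambda=\sum v_kw_k$, with all weights evaluated at $t$. The vector $\sigma G$ has deficit at most $t/4$. Its $W_1$ distance from $G$ is at least $(1-\sigma)\E|G|\ge c\sqrt t$. This settles the case $\Lambda\le Ct$, so we assume that $\Lambda/t$ is large.

Put $a=1/20$, $p_k=av_kw_k^2/\Lambda$ and $r_k=\sqrt{\Lambda/a}/w_k$. Then
\[
\sum p_k\le a,\qquad\sum p_kL_k=at,\qquad p_kr_k^2=v_k,\qquad\sum p_kr_k=\sqrt{a\Lambda}.
\]
Let $Y$ equal each of $\pm r_ke_k$ with probability $p_k/2$, and $0$ otherwise. Then $X=\sigma G+Y$ is centered and has the required covariance.

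To bound $\mathsf S(Y)$ we use $-p\log p\le p\log(1/q)+q-p$. Take $q=1$ for the atom at $0$, and $q=a\bar t/k^2$ for the atoms $\pm r_ke_k$. By \eqref{L},
\[
\mathsf S(Y)\le\sum_k\Big(p_k\log\frac{k^2}{a\bar t}+\frac{2a\bar t}{k^2}\Big)\le a\Big(6+\log\frac1a\Big)t\le\frac t2 .
\]
So $\delta(X)\le3t/4$ by \eqref{mix}.

The function $\phi(x)=\max_k(|x_k|-2\sqrt{L_k})_+$ is convex and $1$-Lipschitz. Since $\E(|G_1|-z)_+\le e^{-z^2/2}$ for $z\ge0$, \eqref{L} gives $\E\phi(G)\le\sum e^{-2L_k}\le2\sqrt t$. By the inequalities of Jensen and Cauchy--Schwarz,
\[
\E\phi(X)\ge\E\phi(Y)\ge\sum p_k\big(r_k-2\sqrt{L_k}\,\big)\ge\sqrt{a\Lambda}-2\sqrt t .
\]
Hence $W_1(f\gamma,\gamma)\ge\sqrt{a\Lambda}-4\sqrt t\ge c\sqrt{t+\Lambda}$.
\end{proof}

\section{The linearized constants}\label{appB}

\begin{lemma}\label{const}
We have $\frac8{\pi e}\le A_n\le2$ and $\frac8\pi\le B_n\le4$. Moreover $B_n\to4$ as $n\to\infty$, and $B_1=2+2\log2$.
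\end{lemma}

\begin{proof}
The Hermite expansion gives $\|h\|_2^2\le2Q(h)$ and $\|\nabla h\|_2^2\le4Q(h)$ on $\cH_n$. The lower bounds come from $h=x_1^2-1$. The choice $h=|x|^2-n$ gives $B_n\ge4(\E|G|)^2/n\to4$.

Let $n=1$ and let $(H_j)$ be the orthonormal Hermite polynomials. As $h$ ranges over $\cH_1$, its derivative $h'=\sum_{j\ge1}z_jH_j$ ranges over all mean zero functions in $L^2(d\gamma)$, and $Q(h)=\frac12\sum\frac j{j+1}z_j^2$. By duality,
\[
B_1=2\sup_\chi\sum_{j\ge1}\Big(1+\frac1j\Big)\chi_j^2
=2\sup_\chi\Big(\Gamma_\chi(1)+\int_0^1\frac{\Gamma_\chi(r)}r\,dr\Big).
\]
Here $\chi=\sum\chi_jH_j$ ranges over functions with values $\pm1$, and $\Gamma_\chi(r)=\sum_{j\ge1}r^j\chi_j^2$.

The number $\Gamma_\chi(r)$ is the covariance of the values of $\chi$ at two standard normal variables with correlation $r$. Borell's theorem \cite{Bo} states that, for $0\le r\le1$ and among $\pm1$-valued functions with a given mean, this covariance is largest for $\chi=\operatorname{sign}(x-a)$. For that function,
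\[
\Gamma_\chi(r)=\frac2\pi\int_0^r\frac{e^{-a^2/(1+u)}}{\sqrt{1-u^2}}\,du\le\frac2\pi\arcsin r,
\]
with equality when $a=0$. Since $\int_0^1r^{-1}\arcsin r\,dr=\frac\pi2\log2$, we obtain $B_1=2(1+\log2)$.
\end{proof}

\end{document}
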